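# THE MAXIMUM NUMBER OF ITERATIONS OF THE SIMPLEX METHOD FOR NONDEGENERATE LPS

Claude

*Autonomous unpublished manuscript*

**Abstract** Kitahara and Mizuno bound the number of solutions generated by Dantzig's simplex method by $O(nm\kappa\log(m\kappa))$. Here $m$ and $n$ are the numbers of constraints and variables, and $\kappa$ is the ratio of the largest to the smallest positive element of the basic feasible solutions. We study nondegenerate problems, to which their lower bound examples belong. For every fixed $\kappa>1$, we show that the maximum number of iterations for these problems is $\Theta(n-m)$. We also show that the constant in this linear bound grows faster than every polynomial in $\kappa$. It becomes polynomial if all the basic feasible solutions are integral, with $\kappa$ replaced by their largest element, or if the feasible bases form a cube. For cubes, the bound is tight up to a factor $O(\log\kappa)$ when $3\le\kappa\le2^{m/2}$.

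**Keywords:** Linear programming, simplex method, nondegeneracy, basic feasible solutions, permutahedron

## 1. Introduction

Kitahara and Mizuno [2], building on the work of Ye [10], analyze Dantzig's simplex method (the most negative pivoting rule) for the LP (linear programming problem)

$$\min\ \mathbf c^\top\mathbf x\quad\text{subject to}\quad \mathbf A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0. \tag{1.1}$$

We assume that $\mathbf A\in\Re^{m\times n}$ has rank $m<n$ and that an optimal solution exists. Suppose that every positive element of every BFS (basic feasible solution) lies in $[\delta,\gamma]$, and put $\kappa=\gamma/\delta$. They prove that the method generates at most

$$n\lceil m\kappa\log(m\kappa)\rceil \tag{1.2}$$

different BFSs, where $\lceil a\rceil$ is the least integer greater than $a$. In [4] they give two lower bounds: $\kappa$ for a variant of Klee-Minty's LP [5], and $m$ for the unit cube.

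Both examples in [4] have the following three properties.

- They are *nondegenerate*: every BFS has exactly $m$ positive elements.
- They are *integral*: every BFS is an integer vector.
- They are *cubes*: the variables form $m$ pairs, and the feasible bases are exactly the $2^m$ sets containing one variable of each pair.

We ask how many iterations each of these properties allows. Nondegeneracy is of particular interest, because it is the assumption that turns (1.2) into a bound on the number of iterations.

Let $N(m,n,\kappa)$ be the maximum number of iterations of Dantzig's simplex method over all nondegenerate LPs (1.1) with $m$ constraints, $n$ variables, and $\gamma/\delta\le\kappa$. The initial BFS and the tie-breaking rule are arbitrary. We prove that, for every $\kappa>1$,

$$n-m\le N(m,n,\kappa)\le(n-m)\bigl(1+8\kappa^{\kappa+1}\log(4\kappa)\bigr). \tag{1.3}$$

Thus $C(\kappa)=\sup_{n>m\ge1}N(m,n,\kappa)/(n-m)$ is finite. Since (1.2) is almost linear in $\kappa$, one may expect $C(\kappa)$ to be polynomially bounded. Our main construction shows that it is not. For all sufficiently large $\kappa$,

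$$C(\kappa)\ge\kappa^{\log\kappa/(50\log\log\kappa)}. \tag{1.4}$$

Either of the other two properties gives a polynomial constant. A nondegenerate integral LP needs at most $4\gamma^2(n-m)$ iterations, and a nondegenerate cube needs at most $m(1+4\kappa\log(4\kappa))$. We also give cubes that need $m\kappa/4$ iterations, which is the product of the two lower bounds of [4] up to a constant.

The earlier refinements of (1.2) known to us keep a product of two dimensions. Kitahara and Mizuno [3] replace the factor $m\kappa$ outside the logarithm by $\|\mathbf x^*\|_1/\delta$ for an optimal BFS $\mathbf x^*$, which is at least $m$ in the nondegenerate case. Scherrer [8] removes a logarithmic factor from Ye's bound for Markov decision problems. Tano, Miyashiro, and Kitahara [9] extend the analysis for nondegenerate LPs to the steepest-edge rule. The bound (1.3) improves the order of (1.2) only when $\kappa^\kappa$ is small compared with $m\log m$, and our integral bound does so when $\delta=1$ and $\gamma$ is small compared with $m\log m$.

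Throughout the paper, $\log$ is the natural logarithm, $H_r=1+1/2+\dots+1/r$, and $H_0=0$. We write $\mathbf e$ for the all-ones vector and $\bar z$ for the mean of the elements of a vector $\mathbf z$.

## 2. Upper Bounds

In this section the LP is nondegenerate. For BFSs $\mathbf v$ and $\mathbf u$, let $r(\mathbf v,\mathbf u)$ be the number of indices $j$ with $v_j=0<u_j$. This number is positive if $\mathbf v\ne\mathbf u$, and it satisfies the triangle inequality. It changes by at most 1 when we pivot at $\mathbf v$.

The first lemma is the basic estimate of [2], with an arbitrary BFS in place of an optimal one.

**Lemma 2.1.** *Let $f$ be a linear function bounded below on the feasible region, and let $\mathbf v,\mathbf u$ be BFSs with $f(\mathbf u)<f(\mathbf v)$. One iteration of Dantzig's simplex method for $f$ from $\mathbf v$ decreases $f$ by at least*
$$\frac{f(\mathbf v)-f(\mathbf u)}{\kappa\,r(\mathbf v,\mathbf u)}.$$

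*Proof.* Let $-\Delta$ be the most negative reduced cost at $\mathbf v$. Substituting $\mathbf u$ into the dictionary gives $f(\mathbf v)-f(\mathbf u)\le\Delta\gamma\,r(\mathbf v,\mathbf u)$. The entering variable takes a value of at least $\delta$, so $f$ decreases by at least $\Delta\delta$. □

We will use a BFS $\mathbf u$ that is close to $\mathbf v$ and at which the most expensive variables vanish. The second part of the next lemma is the argument of Kleinschmidt and Onn [6].

**Lemma 2.2.** *Suppose that some feasible solution satisfies $\mathbf x_J=\mathbf 0$. Let $\mathbf v$ be a BFS with $p$ positive elements in $J$. The minimum of $r(\mathbf v,\mathbf u)$ over the BFSs with $\mathbf u_J=\mathbf 0$ is*

1. *at most $2\kappa^\kappa p$,*
2. *at most $\sum_{j\in J}v_j$ if the LP is integral,*
3. *at most $p$ if the LP is a cube.*

*Proof.* The simplex method for $\sum_{j\in J}x_j$ ends at a BFS with $\mathbf x_J=\mathbf 0$. In the integral case each iteration decreases this sum by at least 1, which proves part 2. For a cube, the existence of such a BFS shows that $J$ contains no pair. Replacing each basic variable in $J$ by its partner proves part 3.

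For part 1, suppose first that $J=\{i\}$ and $v_i>0$. Let $r(\mathbf w)$ be the minimum of $r(\mathbf w,\mathbf u)$ over the BFSs with $u_i=0$, and put $r_0=r(\mathbf v)$. Minimize $x_i$ from $\mathbf v$ by Dantzig's simplex method. The last iterate with $w_i>0$ has $r(\mathbf w)=1$, so each of the values $2,\dots,r_0$ occurs at an earlier iterate. Lemma 2.1 gives
$$\delta\le\gamma\prod_{r=2}^{r_0}\Bigl(1-\frac1{\kappa r}\Bigr)\le\gamma\exp\Bigl(-\frac{H_{r_0}-1}{\kappa}\Bigr).$$
Since $H_{r_0}>\log r_0+1/2$, we get $r_0\le2\kappa^\kappa$.

For a general $J$, delete the variables of $J$ that are currently zero. The remaining LP is nondegenerate, and its BFSs are BFSs of the original LP. Apply the case above to one remaining variable of $J$, and repeat. At most $p$ rounds are needed, and the triangle inequality proves part 1. □

**Theorem 2.1.** *For a nondegenerate LP, the number of iterations of Dantzig's simplex method is*

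1. *at most $(n-m)(1+8\kappa^{\kappa+1}\log(4\kappa))$,*
2. *at most $4\gamma^2(n-m)$ if the LP is integral,*
3. *at most $m(1+4\kappa\log(4\kappa))$ if the LP is a cube.*

*Proof.* Put $d=n-m$ and fix an optimal dictionary. Number its nonbasic variables so that their reduced costs are $s_1\ge\dots\ge s_d\ge0$. The optimality gap of a feasible solution is $g(\mathbf x)=\sum_{j=1}^ds_jx_j$. Put $S_j=s_j+\dots+s_d$, with $S_j=0$ for $j>d$.

Let $\mathbf v$ be an iterate with gap $g>0$, and let $g'$ be the next gap. Since $g\le\gamma S_1$, there is a unique index $j_1$ such that
$$2\gamma S_{j_1+1}\le g<2\gamma S_{j_1}. \tag{2.1}$$
Put $J=\{1,\dots,j_1\}$. The optimal BFS vanishes on $J$, and every BFS $\mathbf u$ with $\mathbf u_J=\mathbf 0$ has $g(\mathbf u)\le\gamma S_{j_1+1}\le g/2$. For any such $\mathbf u$, Lemma 2.1 gives
$$g-g'\ge\frac{g}{2\kappa\,r(\mathbf v,\mathbf u)}. \tag{2.2}$$

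In the integral case we may take $\delta=1$ and $\gamma$ an integer. By Lemma 2.2 we can choose $\mathbf u$ with $r(\mathbf v,\mathbf u)\le\sum_{j\in J}v_j\le g/s_{j_1}$. Then $g-g'\ge s_{j_1}/(2\gamma)$. The half-open interval (2.1) has length $2\gamma s_{j_1}$, so it contains the gaps of at most $4\gamma^2$ iterates. This proves part 2.

For the other two parts, let $j_0\le j_1$ be the number of indices with $S_j>2g/\delta$, and put
$$W=\{j: g/(2\gamma)<S_j\le2g/\delta\}=\{j_0+1,\dots,j_1\}.$$
Let $p_0$ be the number of indices $j\le j_0$ with $v_j>0$. If $p_0\ge1$, then $p_0s_{j_0}\le g/\delta$, and hence
$$S_{j_0+p_0}\ge S_{j_0}-p_0s_{j_0}>g/\delta.$$
This shows that $j_0+p_0\le j_1$. So $p_0\le|W|$ in every case, and $\mathbf v$ has at most $2|W|$ positive elements in $J$. It has at least one, because otherwise $g\le g/2$. In particular $W$ is not empty.

Put $\rho=2\kappa^\kappa$ for part 1 and $\rho=1$ for part 3. From Lemma 2.2 and (2.2),
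$$g'\le g\exp\Bigl(-\frac1{4\kappa\rho|W|}\Bigr). \tag{2.3}$$
Let this iteration give the weight $1/|W|$ to each index in $W$. The total weight given during the whole run is the number of iterations.

An index $j$ receives weight only while $\delta S_j/2\le g<2\gamma S_j$. By (2.3), its weights other than the last one add up to at most $4\kappa\rho\log(4\kappa)$. So the number of iterations is at most $d(1+4\kappa\rho\log(4\kappa))$. □

## 3. A Nondegenerate LP with Tied Variables

We now construct the LP that proves (1.4). Its main component is a nondegenerate substitute for the constraints $z_1=\dots=z_k$. The mean of the $k$ variables can become large only after all of them have entered the basis, and yet the ratio of the positive values at the vertices is much smaller than $k$.

A system of linear inequalities in an affine space is called *simple* if the number of active inequalities at every vertex equals the dimension of the space.

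Fix an integer $q\ge2$ and let $\beta\ge1$. A system $X$ in $\Re^k$, consisting of $\mathbf z\ge\mathbf 0$ and some *side inequalities*, is called a *$\beta$-block* if it has the following properties.

- **(B1)** The slack of each side inequality is positive at $\mathbf 0$, and it does not change when a multiple of $\mathbf e$ is added to $\mathbf z$.
- **(B2)** Every $\mathbf z\in X$ satisfies $z_i\le\bar z+\beta$ for all $i$.
- **(B3)** $X$ is simple. At every vertex, $\bar z\le\beta$, each $z_i$ is 0 or at least 1, and each side slack is 0 or lies in $[1/q,q\beta]$.

Note that $\mathbf 0$ is a vertex of every block. The next lemma allows us to replace a variable by the mean of a block.

**Lemma 3.1.** *Let $X\subset\Re^k$ be a $\beta$-block, and let $R$ be a system of linear equalities and inequalities in $(\mathbf y,\boldsymbol\eta)$, where $\mathbf y\in\Re^p$. Let $R(\mathbf a)$ be $R$ together with $\mathbf y\ge\mathbf a$. Suppose that, for every $\mathbf a\in[0,\beta]^p$, the system $R(\mathbf a)$ is simple and each of its vertices satisfies*
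$$y_j=a_j\quad\text{or}\quad y_j\ge2\beta\qquad(j=1,\dots,p). \tag{3.1}$$
*Then the system obtained from $R$ by substituting $y_j=\bar z^j$ and requiring $\mathbf z^j\in X$ is simple. At each of its vertices, $(\mathbf y,\boldsymbol\eta)$ is a vertex of $R(\mathbf a)$ for some $\mathbf a\in[0,\beta]^p$, and each $j$ is of one of two types:*

1. *$y_j=a_j$ and $\mathbf z^j$ is a vertex of $X$,*
2. *$y_j\ge2\beta$ and $\mathbf z^j$ is a vertex of $X$ plus $\tau\mathbf e$ with $\tau\ge1$.*

*Proof.* Take a vertex of the new system, and let $F_j$ be the smallest face of $X$ containing $\mathbf z^j$. No nonzero direction in $F_j$ has mean zero, since otherwise we could move both ways along it. So $F_j$ is either a vertex or an edge on which the mean is not constant. Put $a_j=y_j\le\beta$ in the first case and $a_j=0<y_j$ in the second.

Any direction that preserves the active constraints of $R(\mathbf a)$ at $(\mathbf y,\boldsymbol\eta)$ lifts along these edges to a direction preserving the active constraints of the new system. Hence $(\mathbf y,\boldsymbol\eta)$ is a vertex of $R(\mathbf a)$.

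If $F_j$ is an edge, then $y_j\ge2\beta$ by (3.1). The edge is therefore unbounded by (B3), and its direction is $\mathbf e$ by (B2). So $j$ is of type 2 with $\tau\ge\beta\ge1$.

Since $X$ is simple, $k$ of its inequalities are active for type 1 and $k-1$ for type 2. Thus the number of active inequalities and the dimension both exceed those of $R(\mathbf a)$ by $p(k-1)$. □

We first take for $R$ a cylinder over the permutahedron of the harmonic numbers, in the inequality description that goes back to Rado [7]. Its constraints on $\mathbf y\in\Re^q$ are

$$\sigma_U(\mathbf y)=\sum_{j\in U}(y_j-\bar y)+2\beta|U|(H_q-H_{|U|})\ge0\qquad(\emptyset\ne U\subsetneq\{1,\dots,q\}). \tag{3.2}$$

**Lemma 3.2.** *Every solution of (3.2) satisfies $y_j\le\bar y+2\beta$ for all $j$. For every $\mathbf a\in[0,\beta]^q$, the system (3.2) with $\mathbf y\ge\mathbf a$ is simple, and at each vertex*

1. *(3.1) holds,*
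2. *$\bar y\le2\beta H_q$,*
3. *each $\sigma_U$ is 0 or lies in $[\beta/q,\,2q\beta H_q]$.*

*Proof.* Put
$$w_j=\frac{y_j-\bar y}{2\beta}+H_q-1,\qquad w(U)=\sum_{j\in U}w_j,\qquad\varphi(r)=r(H_r-1)=\sum_{i=0}^{r-1}H_i.$$
Then $\sigma_U=2\beta(w(U)-\varphi(|U|))$. Call $U$ tight if $w(U)=\varphi(|U|)$. The empty set and the whole set are always tight.

The inequality for the complement of $\{j\}$ gives $w_j\le H_{q-1}$. This proves $y_j\le\bar y+2\beta$ and the upper bound in property 3.

The tight sets form a chain. Indeed, if $U$ and $V$ were tight and incomparable, the strict convexity of $\varphi$ would give
$$w(U\cap V)+w(U\cup V)=\varphi(|U|)+\varphi(|V|)<\varphi(|U\cap V|)+\varphi(|U\cup V|),$$
contrary to (3.2).

Let $Z$ be the smallest nonempty tight set, and put $r=|Z|$. The mean of $w_j$ on $Z$ is $H_r-1$. For $j\notin Z$, the inequality for $Z\cup\{j\}$ gives $w_j\ge H_r$. Hence $y_j$ exceeds the mean of $\mathbf y$ on $Z$ by at least $2\beta$, and so $y_j\ge2\beta>a_j$.

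Thus at most $r$ of the bounds $y_j\ge a_j$ and at most $q-r$ of the inequalities (3.2) are active. At a vertex both numbers must be attained. This proves simplicity and property 1.

At a vertex, then, $y_j=a_j$ on $Z$, and the $w_j$ outside $Z$ are $H_r,\dots,H_{q-1}$ in some order. If $a_Z$ denotes the mean of $\mathbf a$ on $Z$, we have
$$\bar y=a_Z+2\beta(H_q-H_r),\qquad w_j=H_r-1+\frac{a_j-a_Z}{2\beta}\quad(j\in Z).$$
Property 2 follows.

For the lower bound in property 3, put $r'=|U\cap Z|$ and write
$$\frac{\sigma_U}{2\beta}=\bigl[w(U\cap Z)-\varphi(r')\bigr]+\Bigl[w(U\setminus Z)-\sum_{i=r'}^{|U|-1}H_i\Bigr].$$
The second bracket is a sum of terms $H_{i'}-H_i$ with $i\le i'<q$, so it is 0 or at least $1/q$. The first bracket is 0 if $r'\in\{0,r\}$. Otherwise it equals
$$r'(H_r-H_{r'})+\sum_{j\in U\cap Z}\frac{a_j-a_Z}{2\beta}\ \ge\ \frac{r'(r-r')}{r}-\frac{r'(r-r')}{2r}\ \ge\ \frac14.$$
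Hence a positive $\sigma_U$ is at least $2\beta\min\{1/4,1/q\}\ge\beta/q$. □

**Lemma 3.3.** *For every integer $h\ge0$, there is a $(2H_q)^h$-block in $\Re^{q^h}$ with at most $2^qq^h$ inequalities in total.*

*Proof.* For $h=0$, take the single inequality $z\ge0$. Given a $\beta$-block, substitute $q$ copies of it into (3.2).

Property (B1) is clear for the new system. In the $j$-th copy we have $z^j_i\le\bar z^j+\beta\le\bar z+3\beta$. Since $3\le2H_q$, this gives (B2) with $2H_q\beta$ in place of $\beta$. Lemmas 3.1 and 3.2 give (B3), because by (B1) the side slacks of each copy take the same values as at a vertex of that copy.

After $h$ steps there are $q^h$ nonnegativity constraints and $(2^q-2)(q^h-1)/(q-1)$ side inequalities. □

Next we build a system that will make the simplex method use a few blocks many times. Let $L\ge2$ and $T=2^L-2$. Let $\mathbf u^0,\mathbf u^1,\dots,\mathbf u^{T+1}$ be a Hamiltonian path on the vertices of $[0,1]^L$. Let $E_t$ be the edge from $\mathbf u^{t-1}$ to $\mathbf u^t$, and let $i_t$ be the coordinate that changes along it. Note that $i_t\ne i_{t+1}$.

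For $\boldsymbol\xi\in\Re^L$, put $\xi^t_l=\xi_l$ if $u^t_l=0$, and $\xi^t_l=1-\xi_l$ if $u^t_l=1$. Define the affine functions

$$\ell_t(\boldsymbol\xi)=1+\xi^t_{i_t}-15\,\xi^t_{i_{t+1}}-5\sum_{l\ne i_t,i_{t+1}}\xi^t_l\qquad(t=1,\dots,T). \tag{3.3}$$

**Lemma 3.4.** *Let $\boldsymbol\xi\in[0,1]^L$.*

1. *If $\ell_t(\boldsymbol\xi)\ge0$ and $\ell_{t'}(\boldsymbol\xi)\ge0$, then $|t-t'|\le1$.*
2. *The number of functions $\ell_t$ vanishing at $\boldsymbol\xi$ is at most the number of fractional coordinates of $\boldsymbol\xi$.*

*Proof.* If $\ell_t\ge0$, then $\xi^t_l\le2/5$ for all $l\ne i_t$. When $|t-t'|\ge2$, the edges $E_t$ and $E_{t'}$ are disjoint, so $u^t_l\ne u^{t'}_l$ for some $l\notin\{i_t,i_{t'}\}$. Then $\xi^t_l+\xi^{t'}_l=1>4/5$, which proves part 1.

By part 1, at most two functions vanish at a point. None vanishes at a vertex of the cube, where each is 1, 2, or negative. It remains to exclude a common zero of $\ell_t$ and $\ell_{t+1}$ with exactly one fractional coordinate $l$.

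At such a point all of $\xi^t_1,\dots,\xi^t_L$ are at most $2/5$, so all but $\xi^t_l$ are zero. Since $\ell_t>0$ on $E_t$ and $\ell_{t+1}>0$ on $E_{t+1}$, we have $l\notin\{i_t,i_{t+1}\}$. Then $\ell_t=0$ gives $\xi^t_l=1/5$, and so $\ell_{t+1}=\pm1$, a contradiction. □

Put $\Lambda=10^9L\beta$. We consider the following system, in which $\xi_l$ stands for $y_{l0}/\Lambda$:

$$\begin{aligned}&y_{l0}+y_{l1}=\Lambda&&(l=1,\dots,L),\\&\lambda_t-\mu_t=\Lambda\ell_t(\boldsymbol\xi),\quad\lambda_t\ge0,\quad\mu_t\ge0&&(t=1,\dots,T).\end{aligned} \tag{3.4}$$

**Lemma 3.5.** *For every $\mathbf a\in[0,\beta]^{2L}$, the system (3.4) with $\mathbf y\ge\mathbf a$ is simple, and at each vertex*

1. *(3.1) holds,*
2. *$\lambda_t\mu_t=0$ for all $t$, and every positive $\lambda_t$ or $\mu_t$ lies in $[\Lambda/1000,\,15L\Lambda]$,*
3. *if no $\ell_t$ vanishes, then $y_{l0}=a_{l0}$ or $y_{l1}=a_{l1}$ for each $l$.*

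*Proof.* Take a vertex. We have $\lambda_t\mu_t=0$, since otherwise the two variables could be moved together. Let $\Phi$ be the set of $l$ for which neither $y_{l0}$ nor $y_{l1}$ is at its bound, and put $\Theta=\{t:\ell_t(\boldsymbol\xi)=0\}$. The dimension is $L+T$, and the number of active inequalities is $L-|\Phi|+T+|\Theta|$.

Since we are at a vertex, the coefficients of $\boldsymbol\xi_\Phi$ in the functions $\ell_t$ $(t\in\Theta)$ form a matrix of rank $|\Phi|$. Choose $\Theta'\subseteq\Theta$ with $|\Theta'|=|\Phi|$ that gives a nonsingular submatrix $G$. Its order is at most 2 by Lemma 3.4, and its entries are integers of absolute value at most 15. So $1\le|\det G|\le450$, and the entries of $G^{-1}$ have absolute value at most 15. If $\Phi$ is empty, we put $\det G=1$.

Define $\boldsymbol\xi^\circ$ by rounding the coordinates outside $\Phi$ to the nearest integer and then solving $\ell_t=0$ $(t\in\Theta')$ for the others. A rounded coordinate moves by at most $\beta/\Lambda$, and a coordinate in $\Phi$ moves by at most $450L\beta/\Lambda$. Each $\ell_t$ changes by at most $(15+30\cdot450)L\beta/\Lambda$. All these numbers are less than $10^{-4}$.

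Each of $\xi^\circ_l$, $1-\xi^\circ_l$, and $\ell_t(\boldsymbol\xi^\circ)$ is an integer multiple of $1/\det G$. So it is zero or has absolute value at least $1/450$. In particular $\boldsymbol\xi^\circ\in[0,1]^L$.

At least $|\Phi|$ functions vanish at $\boldsymbol\xi^\circ$, and at most $|\Phi|$ of its coordinates are fractional. By Lemma 3.4, all the coordinates in $\Phi$ are fractional, and only the functions indexed by $\Theta'$ vanish. Returning to $\boldsymbol\xi$, we obtain
$$\min\{\xi_l,1-\xi_l\}>10^{-3}\quad(l\in\Phi),\qquad|\ell_t(\boldsymbol\xi)|>10^{-3}\quad(t\notin\Theta').$$
Hence $|\Theta|=|\Phi|$, which proves simplicity and property 3. An element of $\mathbf y$ that is not at its bound is at least $\min\{\Lambda/1000,\Lambda-\beta\}\ge2\beta$, which proves property 1. Property 2 follows since $|\ell_t|\le15L$ on the cube. □

We can now define our LP. For an integer $D\ge3$, put
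$$q=D^D,\quad k=q^D,\quad\beta=(2H_q)^D,\quad L=4q,\quad K=100q\beta,$$
and let $X\subset\Re^k$ be the $\beta$-block of Lemma 3.3. For $\varepsilon>0$, consider

$$\begin{aligned}\min\quad&\sum_{t=1}^T\varepsilon^t\lambda_t,\\\text{subject to}\quad&\text{(3.4) with }y_{l0}=\bar z^{l0},\ y_{l1}=\bar z^{l1},\\&\mathbf z^{l0},\mathbf z^{l1}\in X\qquad(l=1,\dots,L).\end{aligned} \tag{3.5}$$

We write (3.5) in the standard form (1.1) with the following variables: the scaled vectors $\mathbf x^{l0}=K\mathbf z^{l0}$ and $\mathbf x^{l1}=K\mathbf z^{l1}$, the unscaled slacks of the side inequalities, and $\lambda_t,\mu_t$. Scaling variables in order to steer Dantzig's rule is a classical device [1, 5].

**Lemma 3.6.** *The standard form of (3.5) has full row rank and an optimal solution, and it has the following properties:*

1. *it is nondegenerate,*
2. *$\gamma/\delta\le10^{12}q^7$,*
3. *$n\le2^{L+2}$,*
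4. *it has a BFS with $\boldsymbol\xi=\mathbf u^1$.*

*Proof.* The $L$ equalities $\bar z^{l0}+\bar z^{l1}=\Lambda$ have disjoint supports, and every other equality contains a variable of its own. So the rank is full.

The condition $\boldsymbol\xi=\mathbf u^1$ says that one specified block is zero for each $l$, so it defines a face. This face is nonempty, because by (B1) the other blocks can be $\Lambda\mathbf e$. This proves property 4. The objective function is nonnegative, so an optimal solution exists.

Property 1 follows from Lemmas 3.1 and 3.5. These lemmas and (B1)–(B3) also show that every positive element of a BFS is at least $1/q$ and at most
$$\max\{K(\Lambda+\beta),\ q\beta,\ 15L\Lambda\}\le2K\Lambda.$$
Thus $\gamma/\delta\le8\cdot10^{11}q^3\beta^2$. For $D\ge3$ we have $2H_q\le2(1+D\log D)\le D^2$, so $\beta\le q^2$. This proves property 2.

Finally, $\log_2k=D^2\log_2D\le q$, so $L2^qk\le4q\cdot4^q\le2^L$. Hence $n\le2L2^qk+2T\le2^{L+2}$. □

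## 4. Dantzig's Simplex Method for the LP

Consider a feasible dictionary of (3.5) in which $\lambda_1,\dots,\lambda_{t-1}$ are nonbasic and $\lambda_t$ is basic. We call the row that expresses $\lambda_t$ in the nonbasic variables the *leading row*. We call the nonbasic variables other than $\lambda_1,\dots,\lambda_{t-1}$ the *candidates*.

The reduced cost of $\lambda_{t'}$ for $t'<t$ is $\varepsilon^{t'}+O(\varepsilon^t)$. The reduced cost of a candidate with coefficient $\alpha$ in the leading row is $\varepsilon^t(\alpha+O(\varepsilon))$. There are finitely many dictionaries, and their constraint rows do not depend on $\varepsilon$. So we can fix $\varepsilon>0$ small enough that the following holds in all of them.

**(P)** *If some candidate has a negative coefficient in the leading row, then the entering variable is a candidate with the most negative coefficient in that row.*

Suppose, for example, that $\boldsymbol\xi=\mathbf u^t$. The leading row is that of $\lambda_t$, and the coefficient $-15$ in (3.3) starts a movement along $E_{t+1}$. When $\lambda_t$ reaches zero, the row of $\lambda_{t+1}$ becomes the leading row and draws $\boldsymbol\xi$ to $\mathbf u^{t+1}$. The factor $K$ keeps the other coordinates still during this movement. The next theorem makes this description precise.

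**Theorem 4.1.** *Apply Dantzig's simplex method to (3.5) from a BFS with $\boldsymbol\xi=\mathbf u^1$, with any tie-breaking rule. Then*

- *$\boldsymbol\xi$ passes through $\mathbf u^1,\mathbf u^2,\dots,\mathbf u^T$ in this order,*
- *the passage from $\mathbf u^t$ to $\mathbf u^{t+1}$ takes at least $k$ iterations for each $t<T$,*
- *the total number of iterations is at least $kn/8$.*

## 5. Proof of Theorem 4.1

*Proof.* Fix $t$ with $1\le t<T$, and put $j=i_{t+1}$. Of the two blocks of coordinate $j$, let $\mathbf z$ be the one that is zero at $\mathbf u^t$, and let $\mathbf z'$ be the other. Their means are
$$y=\Lambda\xi^t_j,\qquad y'=\Lambda-y.$$

For each $l\ne j$, one block of coordinate $l$ is zero on $E_{t+1}$. We call its $k$ scaled variables *frozen*. The quantity $\Lambda\xi^t_l$ is their sum divided by $kK$. Hence $\boldsymbol\xi\in E_{t+1}$ exactly when all the frozen variables are zero.

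We claim that, at any BFS with $\boldsymbol\xi\in E_{t+1}$ and $y'>0$, the entering variable is not frozen and the pivot decreases $y'$.

On $E_{t+1}$ we have
$$\Lambda\ell_t=\Lambda-15y,\qquad\Lambda\ell_{t+1}=\Lambda+y'>0.$$
By Lemma 3.4, all the functions other than $\ell_t,\ell_{t+1},\ell_{t+2}$ are negative there. (If $t+2>T$, the references to $\ell_{t+2}$ are omitted.) So the leading row comes from $\lambda_t=\mu_t+\Lambda\ell_t$ if $\ell_t>0$, and from $\lambda_{t+1}=\mu_{t+1}+\Lambda\ell_{t+1}$ otherwise. To obtain it, we only have to express $y$ or $y'$ in the nonbasic variables. We consider three cases.

**Case 1:** $\ell_t>0$. Then $y'>14\Lambda/15$ and $\ell_{t+2}\le2-5y'/\Lambda<0$, so no function vanishes. By Lemmas 3.1 and 3.5, one of $\mathbf z,\mathbf z'$ is a vertex of $X$. It is $\mathbf z$, because $y'>\beta$.

The slacks of the $k$ inequalities active at this vertex form affine coordinates of $\Re^k$. So we have an identity
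$$y=y^0+\sum_i\alpha_iz_i+\sum_p\alpha'_p\sigma_p, \tag{5.1}$$
where $y^0$ is the current value of $y$, and the sums run over the elements $z_i$ and the side slacks $\sigma_p$ that are currently zero.

Adding $\mathbf e$ to $\mathbf z$ and using (B1), we get $\sum_i\alpha_i=1$. Hence some $\alpha_i$ is at least $1/k$, and the variable $Kz_i$ has a coefficient of at most $-15/(kK)$ in the leading row. By (3.3), every frozen variable has a coefficient of at least $-5/(kK)$.

**Case 2:** $\ell_{t'}=0$ for $t'=t$ or $t'=t+2$. This cannot happen in Case 1, so the leading row is that of $\lambda_{t+1}$. Both $\lambda_{t'}$ and $\mu_{t'}$ are nonbasic, and we solve $\lambda_{t'}-\mu_{t'}=\Lambda\ell_{t'}$ for $y'$.

In this equality, the coefficient of $y'$ on the right is $15$ if $t'=t$, and it is $-5$ or $-15$ if $t'=t+2$. The coefficients of the quantities $\Lambda\xi^t_l$ $(l\ne j)$ have absolute value at most 15.

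So the candidate $\mu_t$ or $\lambda_{t+2}$, respectively, has a coefficient of at most $-1/15$ in the leading row. Every frozen variable has a coefficient of at least $-(15+3)/(kK)>-1/15$.

**Case 3:** $\ell_t<0$ and no function vanishes. The leading row is that of $\lambda_{t+1}$. Now $y>\Lambda/15>\beta$, so $\mathbf z'$ is a vertex of $X$ by Lemmas 3.1 and 3.5.

Let $r\ge1$ be the number of positive elements of $\mathbf z'$. By (B3), exactly $r$ side inequalities are active, and the current value of $y'$ is at least $r/k$. Write the identity corresponding to (5.1) for $y'$, and evaluate it at the vertex $\mathbf 0$ of $X$. We get
$$\sum_p\alpha'_p\sigma_p(\mathbf 0)\le-\frac rk.$$
This sum has $r$ terms, and $0<\sigma_p(\mathbf 0)\le q\beta$. So some side slack has a coefficient of at most $-1/(kq\beta)$ in the leading row. Every frozen variable has a coefficient of at least $-15/(kK)>-1/(kq\beta)$.

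In all three cases, (P) shows that the entering variable is not frozen and has a negative coefficient in the leading row. For a variable that is not frozen, a negative coefficient can come only from the term in $y'$, which has a positive multiplier in both $\ell_t$ and $\ell_{t+1}$. Hence $y'$ decreases, and the claim is proved.

Since there are finitely many BFSs, the method goes from $\mathbf u^t$ to $\mathbf u^{t+1}$ along $E_{t+1}$. At the beginning $\mathbf z=\mathbf 0$. At the end $\bar z=\Lambda>\beta$, so all the $k$ elements of $\mathbf z$ are positive by Lemma 3.1. Only one variable enters the basis at each iteration, so the passage takes at least $k$ iterations.

By Lemma 3.6, the total number of iterations is at least
$$(T-1)k=(2^L-3)k\ge2^{L-1}k\ge kn/8.\qquad\square$$

## 6. Lower Bounds

We first state the consequence of Theorem 4.1 for the constant $C(\kappa)$ defined in Section 1.

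**Theorem 6.1.** *For every integer $D\ge3$, there are $m$ and $n$ with $\log_2n\le4D^D+2$ such that*
$$N\bigl(m,n,10^{12}D^{7D}\bigr)\ge\frac18D^{D^2}n.$$
*Consequently, (1.4) holds for all sufficiently large $\kappa$.*

*Proof.* The first statement follows from Lemma 3.6 and Theorem 4.1. For a large $\kappa$, take the largest $D$ with $10^{12}D^{7D}\le\kappa$. As $\kappa\to\infty$, we have $7D\log D\sim\log\kappa$ and $\log D\sim\log\log\kappa$. Hence
$$\log C(\kappa)\ge D^2\log D-\log8=\Bigl(\frac1{49}+o(1)\Bigr)\frac{(\log\kappa)^2}{\log\log\kappa}.\qquad\square$$

In these examples $\kappa\log n=D^{O(D)}$. So the factor $m$ in (1.2) cannot be exchanged for any fixed power of $\kappa$ and $\log n$, even for nondegenerate LPs.

**Corollary 6.1.** *There are no constants $c$ and $s$ for which $N(m,n,\kappa)\le c\,n(\kappa\log n)^s$ for all $n>m\ge1$ and $\kappa\ge1$.*

The next result completes the proof of (1.3).

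**Theorem 6.2.** *For all $n>m\ge1$ and $\kappa>1$, we have $N(m,n,\kappa)\ge n-m$. Hence $N(m,n,\kappa)=\Theta(n-m)$ for every fixed $\kappa>1$.*

*Proof.* Put $d=n-m$ and choose $1=\theta_0<\theta_1<\dots<\theta_d\le\kappa$. Consider
$$\min\ \sum_{j=0}^d\frac{\varepsilon^jx_j}{\theta_j}\quad\text{subject to}\quad\sum_{j=0}^d\frac{x_j}{\theta_j}=1,\ \mathbf x\ge\mathbf 0,$$
with $m-1$ further variables, each fixed to 1 by its own constraint. This LP is nondegenerate, and the positive elements of its BFSs lie in $[1,\kappa]$.

When $x_i$ is basic, the reduced cost of $x_j$ is $(\varepsilon^j-\varepsilon^i)/\theta_j$. For a small $\varepsilon>0$ and $i<d$, it is most negative at $j=i+1$. So the method takes $d$ iterations from $x_0=1$. The last statement follows from Theorem 2.1. □

Finally we return to cubes. We use Lemma 2.1 and Theorem 3.1 of Kitahara and Mizuno [4], which concern the system

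$$2\sum_{i<j}x_i+x_j+y_j=2^j-1\quad(j=1,\dots,p),\qquad\mathbf x,\mathbf y\ge\mathbf 0, \tag{6.1}$$

and the function $w=\sum_ix_i$. They show the following.

- The system is a nondegenerate integral cube. On it, $w$ and all the variables lie in $[0,2^p-1]$.
- With ties broken by the smallest index, Dantzig's simplex method for maximizing $w$ goes from $\mathbf x=\mathbf 0$ to $\mathbf x=(0,\dots,0,2^p-1)^\top$ in $2^p-1$ iterations. For minimizing $w$, it goes back in the same number of iterations.
- Every reduced cost in these runs is $1$ or $-1$.

We make the method run forward and backward alternately.

**Theorem 6.3.** *For $1\le p<m$, there is a nondegenerate integral cube with $m$ constraints, $\delta=1$, and $\gamma=2^{p+1}-1$ on which Dantzig's simplex method, with ties broken by the smallest index, takes $(m-p)2^p$ iterations. This number is at least $m\kappa/4$ if $p\le m/2$.*

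*Proof.* For $t=1,\dots,m-p$, add to (6.1) two nonnegative variables and the constraint
$$\lambda_t+\mu_t=\begin{cases}1+2(2^p-1-w)&\text{if }t\text{ is odd},\\1+2w&\text{if }t\text{ is even}.\end{cases}$$
Every feasible solution has a positive variable in each of the $m$ pairs. Each choice of one variable from every pair gives a BFS whose basic variables are integers in $[1,2^{p+1}-1]$. So we have a nondegenerate integral cube with the stated $\delta$ and $\gamma$.

Minimize $\sum_t3^{-t}\lambda_t$, starting from $\mathbf x=\mathbf 0$ with all the $\lambda_t$ basic. While $\mu_1,\dots,\mu_{t-1},\lambda_t,\dots,\lambda_{m-p}$ are basic, the objective function equals a constant plus
$$\sum_{i<t}3^{-i}\lambda_i-\sum_{i\ge t}3^{-i}\mu_i+(-1)^tc_tw,\qquad c_t=2\sum_{i=t}^{m-p}(-1)^{i-t}3^{-i}\ge\frac43\,3^{-t}.$$

An improving variable of (6.1) has reduced cost $-c_t$, so it is preferred to every $\mu_i$. The method therefore performs a whole run of $2^p-1$ iterations, forward if $t$ is odd and backward if $t$ is even. Then $\mu_t$ replaces $\lambda_t$. Thus each $t$ accounts for $2^p$ iterations. □

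For a given $\kappa$ with $3\le\kappa\le2^{m/2}$, take the largest $p$ with $2^{p+1}-1\le\kappa$. Then $1\le p\le m/2$ and $2^p>\kappa/4$. Together with Theorem 2.1, this gives our last result.

**Corollary 6.2.** *If $3\le\kappa\le2^{m/2}$, the maximum number of iterations for nondegenerate cubes with $m$ constraints and $\gamma/\delta\le\kappa$ lies between $m\kappa/8$ and $m(1+4\kappa\log(4\kappa))$.*

The exact growth of $C(\kappa)$ between (1.4) and (1.3) remains open. So does the best constant for nondegenerate integral LPs, whose order lies between $\gamma$ and $\gamma^2$ by Theorems 6.3 and 2.1.
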